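# The Memory-Rate Tradeoff of Decentralized Caching within a Factor of Two for Arbitrary File Popularities and Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized caching in the large-file limit, where each user independently stores a random, file-dependent fraction of every file. Deng and Dong gave a lower bound on the average delivery rate for this model. They proved it tight for at most two active users and in a symmetric case, but obtained no guarantee in general. We derive a stronger lower bound, valid for all delivery codes, and construct a delivery scheme whose rate is at most twice this bound. The guarantee holds for every placement vector and every demand. It therefore determines the decentralized memory-rate tradeoff within a factor of two for all numbers of users, popularities, file sizes and cache sizes. We also prove that the supremum of the ratio between the optimal tradeoff and the Deng–Dong bound is exactly $e$. For files of equal size, this ratio is at most $e/(e-1)$. Finally, if $K\ge2$ users are equally likely to be active, our scheme with an optimized decentralized placement is within a factor $2K/(K-1)$ of the best scheme with any uncoded placement.

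## I. Introduction

Coded caching uses the contents stored at the users to make one transmission serve several different requests [2]. In the decentralized version [3], the users fill their caches independently, so the placement does not depend on who will later request a file. When all files have the same popularity and size, the optimal rate is known. It is attained by the decentralized modified coded caching scheme (D-MCCS) of Yu, Maddah-Ali and Avestimehr [4].

Deng and Dong [1] considered files that differ in both popularity and size. They obtained a lower bound by ordering the requested files and applying a genie argument [1, Theorem 1]. They showed that the optimized D-MCCS meets this bound when at most two users are active [1, Theorem 2], and when the files have equal size and the optimal placement is symmetric [1, Proposition 2]. For other systems, their evidence is numerical. This leaves two questions: how far can their bound be from the optimal rate, and how accurately can the tradeoff be characterized in general?

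### A. Contributions

All results concern uncoded placement in the large-file limit. The delivery code is unrestricted, and no result assumes that the number of users or files is large.

- We give a *weighted lower bound* (Theorem 1). The bound of [1] is the special case in which all weights equal one.
- We construct a *layered equalized delivery* (LED) scheme. For every decentralized placement and every demand, its rate is within a factor $2$ of the weighted bound (Theorem 2).
- We show that the LED is within a factor $e$ of the bound of [1], and within $e/(e-1)\approx1.58$ of it for equal file sizes (Theorem 2). For general sizes, no delivery scheme can improve the constant $e$, even after the decentralized placement is optimized (Theorem 3).
- We show that the LED is exactly optimal for placements in which all partially cached files have the same caching fraction (Proposition 2).
- For $K\ge2$ users with a common activity probability, we extend the comparison to all uncoded placements, with factor $2K/(K-1)$ (Corollary 1).

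### B. Organization and Notations

Section II reviews related works, and Section III gives the model. Section IV describes the LED. Section V presents the lower bound and the tradeoff results, and Section VI concludes. Proofs are in the appendices.

*Notations:* We write $z^+=\max\{z,0\}$, use $\mathbf 1$ for indicators, and set $0^0=1$. A sum over $g\ne n$ runs over ordered pairs.

## II. Related Works

### A. Centralized Caching

For uniform files, the tradeoff under uncoded placement was determined in [4], [5] using acyclic index coding bounds. For nonuniform popularity, Sahraei, Quinton and Gastpar [6] solved the case of two files. Deng and Dong [7] solved the case of two users with nonuniform popularity and size. For equal sizes, they also solved the case of distinct requests under popularity-first placement.

### B. Decentralized Caching

Approximation guarantees are known for nonuniform popularity with equal sizes [8]–[10], and for the peak rate with nonuniform sizes [11], [12]. These works compare with arbitrary coded placement, which is a stronger benchmark than ours, but each treats only one kind of nonuniformity. Placement optimization and file partitioning for unequal sizes were studied in [13], [14]. The work closest to ours is [1]. We know of no earlier constant-factor characterization that allows both popularity and size to be arbitrary.

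### C. Lower Bounds from Index Coding

Once the placement and the demand are fixed, delivery is an index coding problem. Unal and Wagner [15] solved that problem for up to three receivers. Blasiak, Kleinberg and Lubetzky [16] studied lower bounds given by linear programs over submodular functions. Our bound is an explicit consequence of inequalities of this kind, obtained through the Lovász extension [17].

## III. System Model

We use the model of [1]. A server holds independent, uniformly distributed files $W_n$, $n\in\mathcal N=\{1,\dots,N\}$, and reaches $K$ users over an error-free broadcast link. File $W_n$ has $F_nL$ bits, and each cache holds $ML$ bits. Lengths are normalized by $L$, and $L\to\infty$.

A decentralized placement is a vector in

$$\mathcal Q=\Big\{\mathbf q\in[0,1]^N:\ \sum_n q_nF_n\le M\Big\}.$$

Each user independently stores a uniformly random fraction $q_n$ of the bits of $W_n$. We define

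$$x_n=1-q_n,\qquad a_n=F_nx_n,\qquad b_n=a_nq_n .$$

Thus $a_n$ is the amount of file $n$ that a given user lacks, and $b_n$ is the part of that amount held by a second given user.

User $k$ is active with probability $p_{\mathrm a,k}$, independently of the others. The active set $\mathcal A$ is unknown during placement. Each active user $k$ independently requests a file $d_k$ with distribution $\mathbf p$. Let $\mathbf d$ be the demand vector, $\mathcal D$ the set of requested files, $m=|\mathcal D|$, and $\mathcal G_n$ the set of users requesting file $n$.

For $\mathcal S\subseteq\mathcal A$, the subfile $W_{n,\mathcal S}$ consists of the bits of $W_n$ stored by exactly the active users in $\mathcal S$. Its normalized size converges in probability to

$$f_{n,\mathcal S}=F_n\,q_n^{|\mathcal S|}x_n^{|\mathcal A|-|\mathcal S|}.\tag{1}$$

The server knows the caches and the demand, and broadcasts an arbitrary function $X$ of the files. Let $R^*(\mathbf d;\mathbf q)$ be the infimum of the normalized lengths of $X$ for which all active users decode with vanishing error probability.

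For any rate function $R$, we write

$$\bar R(M)=\inf_{\mathbf q\in\mathcal Q}\mathbb E_{\mathcal A,\mathbf d}\,[R(\mathbf d;\mathbf q)].$$

The decentralized memory-rate tradeoff is $\bar R^*(M)$. After its inner sum is evaluated by the binomial theorem, the bound of [1, Theorem 1] is $\bar R_{\rm lb}(M)$, where

$$R_{\rm lb}(\mathcal D;\mathbf q)=\max_{\pi}\sum_{i=1}^m a_{\pi(i)}\,x_{\pi(i)}^{\,i-1}.\tag{2}$$

Here and below, $\pi$ ranges over the bijections $\{1,\dots,m\}\to\mathcal D$.

## IV. Layered Equalized Delivery

### A. Content Delivery

For $t\ge0$, let $\mathcal D_t=\{n\in\mathcal D:a_n>t\}$. The LED has four steps, which are specified fully in Appendix A.

1. **Compression.** Each requested file $n$ is replaced by one message of length $a_n$ that suffices for all users in $\mathcal G_n$. Every other user knows a fraction $q_n$ of this message.
2. **Layering.** The messages are cut into layers. The layer at height $t$ contains equally long pieces of the messages in $\mathcal D_t$.
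3. **Equalization.** In each layer, the server selects a set $\mathcal C$ of pieces and a target fraction $r$. The other pieces are sent uncoded. For each $n\in\mathcal C$ with $q_n<r$, the server broadcasts parities that raise the known fraction from $q_n$ to $r$.
4. **Multicasting.** The pieces in $\mathcal C$ now have the same length and the same known fraction. They are delivered jointly by a product code.

*Remark 1.* Compressing each file while preserving the side information of the other users is an idea of [6], where it is used for two files. Partitioning files by size appears in [14]. When $q_n>r$, Step 3 ignores some side information, as bit-borrowing schemes do (see [18]). Step 4 realizes the rate of [4] in a form suited to the compressed messages.

### B. Achievable Rate

For $\mathcal B\subseteq\mathcal D$, the cost of a layer of unit thickness is

$$\rho(\mathcal B)=\inf_{\mathcal C\subseteq\mathcal B,\ 0<r\le1}\left\{|\mathcal B\setminus\mathcal C|+\sum_{n\in\mathcal C}\Big(1-\frac{q_n}{r}\Big)^++\frac{1-(1-r)^{|\mathcal C|}}{r}\right\}.\tag{3}$$

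We compare it with the fractional knapsack value

$$\psi(\mathcal B)=\max\Big\{\sum_{n\in\mathcal B}w_n:\ 0\le w_n\le1,\ \sum_{n\in\mathcal B}q_nw_n\le1\Big\}.\tag{4}$$

The maximum is attained greedily, by taking files in increasing order of $q_n$ until their fractions add up to one or no file remains. Define

$$R_{\rm LED}(\mathcal D;\mathbf q)=\int_0^\infty\rho(\mathcal D_t)\,dt,\qquad U(\mathcal D;\mathbf q)=\int_0^\infty\psi(\mathcal D_t)\,dt.\tag{5}$$

Each integral is a sum of at most $m$ terms.

**Proposition 1.** For every $\mathbf q$ and $\mathbf d$, we have $R^*\le R_{\rm LED}\le U$.

*Proof:* See Appendix A. ∎

## V. Memory-Rate Tradeoff for Decentralized Caching

### A. Weighted Lower Bound

The argument behind (2) discards a bit as soon as one earlier user stores it. We instead give each bit a budget of one. An earlier user that stores the bit consumes only as much of this budget as that user's weight.

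**Theorem 1.** Given $\pi$ and weights $\lambda_1,\dots,\lambda_m\ge0$, let $\xi_i=\sum_{j<i}\lambda_jI_{ij}$, where the $I_{ij}$ are independent Bernoulli variables with mean $q_{\pi(i)}$. Define

$$R_{\rm wlb}(\mathcal D;\mathbf q)=\max_\pi\ \sup_{\boldsymbol\lambda\ge0}\ \sum_{i=1}^m a_{\pi(i)}\,\mathbb E\min\{\lambda_i,(1-\xi_i)^+\}.\tag{6}$$

Then $R_{\rm lb}\le R_{\rm wlb}\le R^*$ for every $\mathbf q$ and $\mathbf d$.

*Proof:* See Appendix B. ∎

### B. Memory-Rate Tradeoff Characterization

Our main result compares the lower and upper bounds for all system parameters.

**Theorem 2.** For every decentralized placement $\mathbf q$ and every demand $\mathbf d$,

$$R_{\rm lb}\le R_{\rm wlb}\le R^*\le R_{\rm LED}\le U\le\min\{2R_{\rm wlb},\ eR_{\rm lb}\}.\tag{7}$$

If the files have equal size, then also $U\le\frac{e}{e-1}R_{\rm lb}$. The same inequalities hold for the optimized average rates. In particular, for all $K$, $N$, $M$, popularities, file sizes and activity probabilities,

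$$\tfrac12\,\bar U(M)\le\bar R_{\rm wlb}(M)\le\bar R^*(M)\le\bar R_{\rm LED}(M)\le\bar U(M).$$

*Proof:* See Appendix C. ∎

The next result shows that the factor two cannot be reached with the bound of [1].

**Theorem 3.** For every $c<e$, there is a system with nonuniform file sizes, uniform popularity and all users active, and a cache size $M$, such that

$$\bar R_{\rm wlb}(M)>c\,\bar R_{\rm lb}(M)>0.$$

Hence the supremum of $\bar R^*(M)/\bar R_{\rm lb}(M)$, over all systems with $\bar R_{\rm lb}(M)>0$, equals $e$.

*Proof:* See Appendix D. ∎

*Remark 2.* The D-MCCS cannot replace the LED in (7), whatever the constants. Take $J$ classes of $\nu$ unit-size files, with a different caching fraction in $[1/4,1/2]$ for each class. Let each file be requested by one user. Then $\psi\le4$ and $a_n\le3/4$, so $U\le3$.

With $P_q(\mathcal S)=q^{|\mathcal S|}(1-q)^{|\mathcal A|-|\mathcal S|}$, the D-MCCS rate in [1] is

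$$\sum_{\mathcal S\ne\emptyset}\max_{k\in\mathcal S}\frac{x_{d_k}}{q_{d_k}}P_{q_{d_k}}(\mathcal S).$$

As $\nu\to\infty$, the $J$ distributions $P_q$ concentrate on disjoint ranges of $|\mathcal S|$, and on sets that meet every class. Since $x_n/q_n\ge1$, the rate is at least $J-o(1)$. This example concerns a given placement, not the optimized D-MCCS.

For some placements, the bounds coincide for any number of users.

**Proposition 2.** Suppose that $q_n\in\{0,q,1\}$ for all $n\in\mathcal D$, for some $q\in(0,1)$. Then $R^*=R_{\rm LED}=R_{\rm lb}$ for arbitrary file sizes.

*Proof:* See Appendix E. ∎

This gives the optimal delivery rate for the two-group popularity-first and size-aware placement of [1].

The factor-two argument uses only the amounts cached by single users and by pairs of users. It therefore extends to coordinated placement. Let $\bar R^*_{\rm unc}(M)$ be the optimal average rate when the subfile sizes $f_{n,\mathcal S}$, $\mathcal S\subseteq\{1,\dots,K\}$, may be chosen freely subject to the cache constraints.

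**Corollary 1.** If $K\ge2$ and $p_{\mathrm a,1}=\dots=p_{\mathrm a,K}$, then for arbitrary popularities and sizes,

$$\bar R^*_{\rm unc}(M)\le\bar R_{\rm LED}(M)\le\frac{2K}{K-1}\,\bar R^*_{\rm unc}(M).$$

*Proof:* See Appendix F. ∎

## VI. Conclusion and Discussion

The knapsack expression $U$ in (5) determines the optimal decentralized delivery rate within a factor of two, for every placement and demand. The bound of [1] is always within a factor $e$ of the optimum, and this constant is the best possible.

The exact tradeoff for general parameters remains open. We do not claim that the factors $2$ and $e/(e-1)$ are the best possible for the LED. Finding an efficient algorithm for the minimization over $\mathbf q$ is a further problem that we have not addressed.

## Appendix A: Proof of Proposition 1

*Preliminaries.* It suffices to treat rational $F_n$, $q_n$ and $r$. Indeed, we may slightly enlarge the files by padding and let the users ignore a small random part of their caches. The function $R_{\rm LED}$ is upper semicontinuous in $(\mathbf F,\mathbf q)$, and the expression in (3) is continuous in $r$.

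Deviations from (1) are handled by padding or by sending surplus bits uncoded, at a cost of $o(L)$ bits with high probability. We may therefore divide all blocks in the required proportions and regard them as symbols over a large finite field.

We use the following property of maximum distance separable (MDS) codes. A block has $s$ linear parities from which anyone who lacks at most $s$ of its symbols can recover it.

A symbol may be given *label* $\mathcal S$ if every user in $\mathcal S$ knows it. A collection has *profile $r$ on $\mathcal U$* if, for each $\mathcal S\subseteq\mathcal U$, a fraction $r^{|\mathcal S|}(1-r)^{|\mathcal U|-|\mathcal S|}$ of it has label $\mathcal S$.

*Step 1.* For each $\mathcal S\subseteq\mathcal A\setminus\mathcal G_n$, form the block of symbols of $W_n$ whose set of holders in $\mathcal A\setminus\mathcal G_n$ is $\mathcal S$. Each user in $\mathcal G_n$ lacks a fraction $x_n$ of this block. Compute that many parities and give them label $\mathcal S$.

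Together, these parities form a message $Y_n$ of length $a_n$, with profile $q_n$ on $\mathcal A\setminus\mathcal G_n$. Each user in $\mathcal G_n$ can recover $W_n$ from $Y_n$ and its cache. Nothing has been sent so far.

*Step 2.* Let $t_1<t_2<\cdots$ be the distinct positive values of $a_n$, $n\in\mathcal D$, and let $t_0=0$. Layer $\ell$ takes a piece of length $t_\ell-t_{\ell-1}$ from each $Y_n$ with $a_n\ge t_\ell$. Each label class is split proportionally, so every piece keeps its profile.

Fix a layer with thickness $\Delta$ and file set $\mathcal B$, and fix $\mathcal C$ and $r$ as in (3). The pieces outside $\mathcal C$ are sent uncoded, at cost $\Delta|\mathcal B\setminus\mathcal C|$. For $n\in\mathcal C$, restrict the labels of piece $n$ to $\mathcal U_n=\bigcup_{g\in\mathcal C\setminus\{n\}}\mathcal G_g$.

*Step 3.* We give piece $n$ profile $r$ on $\mathcal U_n$. The probabilities below describe proportional splittings of the label classes.

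If $q_n\ge r$, keep each member of a label independently with probability $r/q_n$. This requires no transmission.

If $q_n<r$, add each absent user to the label independently with probability $(r-q_n)/(1-q_n)$. The new labels have profile $r$. In the block with new label $\mathcal T$, each user in $\mathcal T$ belonged to the old label of a fraction $q_n/r$ of the symbols. The server broadcasts parities amounting to a fraction $1-q_n/r$ of the block, after which all users in $\mathcal T$ know the whole block. The new labels are now valid, and the cost for this piece is $\Delta(1-q_n/r)$.

*Step 4.* Let $c=|\mathcal C|\ge1$. For each $g\in\mathcal C$, take a set $\Omega_g$ of a common size $\omega$. Assign to its elements subsets of $\mathcal G_g$, also called labels, with profile $r$. Each user in $\mathcal G_g$ then lies in exactly $r\omega$ labels. Let $V_g\subseteq\mathbb F^{\Omega_g}$ be an MDS code of dimension $r\omega$.

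Divide piece $n$ into $r\omega^c$ equal packets, indexed by $\{1,\dots,r\omega\}\times\prod_{g\ne n}\Omega_g$. Since its profile is a product distribution, we can arrange that packet $(i,(z_g)_{g\ne n})$ has as its label the union of the labels of the $z_g$. Encode along the first index with $V_n$. This gives an array $X_n$ on $\prod_{g\in\mathcal C}\Omega_g$ whose lines in direction $n$ are codewords of $V_n$.

The server describes the sum $\sum_{n\in\mathcal C}X_n$. To count its length, extend a basis of each $V_g$ to a basis of $\mathbb F^{\Omega_g}$. In the tensor product basis, the sum has coefficient zero on each of the $(\omega-r\omega)^c$ elements whose factors are all added basis vectors. Sending the other coefficients costs

$$\frac{\Delta}{r\omega^c}\big(\omega^c-(\omega-r\omega)^c\big)=\Delta\,\frac{1-(1-r)^c}{r}.$$

A user $k\in\mathcal G_n$ knows $X_g(z)$ for all $g\ne n$ whenever the label of $z_n$ contains $k$. It therefore obtains $r\omega$ entries of $X_n$ on every line in direction $n$, and decodes its piece by the MDS property.

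Adding the costs over the layers gives $R^*\le R_{\rm LED}$.

*Comparison with $U$.* If $\sum_{n\in\mathcal B}q_n\le1$, then $\psi(\mathcal B)=|\mathcal B|$, which is the value in (3) for $\mathcal C=\emptyset$.

Otherwise, the greedy solution satisfies $\sum_nq_nw_n=1$. It has a threshold $r\in(0,1]$ such that $w_n=1$ for $q_n<r$ and $w_n=0$ for $q_n>r$. Hence

$$\psi(\mathcal B)=\frac1r+\sum_{n\in\mathcal B}w_n\Big(1-\frac{q_n}r\Big)=\frac1r+\sum_{n\in\mathcal B}\Big(1-\frac{q_n}r\Big)^+\ge\rho(\mathcal B).$$

Thus $R_{\rm LED}\le U$. ∎

## Appendix B: Proof of Theorem 1

We prove a statement for arbitrary subfile sizes, together with a quadratic consequence that is needed later.

**Lemma 1.** Consider any uncoded placement with normalized subfile sizes $f_{n,\mathcal S}$. Let active users $k_1,\dots,k_m$ request distinct files $n_1,\dots,n_m$. For $\boldsymbol\lambda\ge0$, put $\sigma_i(\mathcal S)=\sum_{j<i:\,k_j\in\mathcal S}\lambda_j$ and

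$$G(\boldsymbol\lambda)=\sum_{i=1}^m\sum_{\mathcal S\not\ni k_i}f_{n_i,\mathcal S}\min\{\lambda_i,(1-\sigma_i(\mathcal S))^+\}.$$

Every achievable rate $R$ satisfies $R\ge\sup G$. Moreover, for every $\boldsymbol\lambda\ge0$,

$$\sup G\ \ge\ \sum_{i=1}^m\sum_{\mathcal S\not\ni k_i}f_{n_i,\mathcal S}\,\lambda_i\big(2-\lambda_i-2\sigma_i(\mathcal S)\big).\tag{8}$$

*Proof:* For a random placement, fix for each $L$ a realization for which the normalized subfile sizes converge to $f$ and the error probability vanishes. For a set $\mathcal Y$ of subfiles, let

$$h(\mathcal Y)=\tfrac1L H(X\mid W_{\mathcal Y^c}).$$

This function is nondecreasing, with $h(\emptyset)=0$ and $h\le R+o(1)$. Since the subfiles are independent, for $z\notin\mathcal Y$ we have

$$L\,[h(\mathcal Y\cup\{z\})-h(\mathcal Y)]=H(W_z)-H\big(W_z\mid X,W_{(\mathcal Y\cup\{z\})^c}\big).$$

The right side does not increase as $\mathcal Y$ grows, so $h$ is submodular.

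Among the subfiles that user $k$ does not store, let $\mathcal P_k$ contain those of its requested file, and let $\mathcal J_k$ contain the rest. For every $\mathcal Y$,

$$h(\mathcal Y)\ \ge\ h\big(\mathcal Y\cap(\mathcal P_k\cup\mathcal J_k)\big)\ \ge\ h(\mathcal Y\cap\mathcal J_k)+\sum_{z\in\mathcal Y\cap\mathcal P_k}f_z-o(1).\tag{9}$$

To see the second inequality, note that the difference of its two $h$ terms is the normalized mutual information between $X$ and $W_{\mathcal Y\cap\mathcal P_k}$, conditioned on other subfiles that include the whole cache of user $k$. Fano's inequality then applies.

For a nonnegative function $\beta$ on the subfiles, define the Lovász extension

$$\hat h(\beta)=\int_0^\infty h(\{z:\beta(z)>u\})\,du.$$

If $h$ is submodular and $h(\emptyset)=0$, then $\hat h$ is convex and positively homogeneous [17]. In particular, it is subadditive.

Set $\beta_0\equiv1$. For $i=1,\dots,m$, define

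$$\beta_i'=\min\{\beta_{i-1},\lambda_i\},\qquad\beta_i''=(\beta_{i-1}-\lambda_i)^+,\qquad\beta_i=\beta_i'\mathbf 1_{\mathcal J_{k_i}}+\beta_i''.$$

We split the integral at $\lambda_i$, apply (9) to the level sets of $\beta_i'$, and use subadditivity:

$$\begin{aligned}\hat h(\beta_{i-1})&=\hat h(\beta_i')+\hat h(\beta_i'')\\&\ge\sum_{z\in\mathcal P_{k_i}}f_z\beta_i'(z)+\hat h(\beta_i'\mathbf 1_{\mathcal J_{k_i}})+\hat h(\beta_i'')-o(1)\\&\ge\sum_{z\in\mathcal P_{k_i}}f_z\beta_i'(z)+\hat h(\beta_i)-o(1).\end{aligned}\tag{10}$$

For $j<i$, the subfile $z=(n_i,\mathcal S)$ lies outside $\mathcal J_{k_j}$ exactly when $k_j\in\mathcal S$, because $n_j\ne n_i$. Hence $\beta_{i-1}(z)=(1-\sigma_i(\mathcal S))^+$. Sum (10) over $i$ and use $\hat h(\beta_0)\le R+o(1)$ and $\hat h(\beta_m)\ge0$. Letting $L\to\infty$ gives $R\ge G(\boldsymbol\lambda)$.

For (8), we average over the scale of the weights:

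$$\sup G\ge\int_0^12\theta\,G(\boldsymbol\lambda/\theta)\,d\theta.$$

Each term on the right is bounded using

$$2\int_0^1\min\{\lambda,(\theta-\sigma)^+\}\,d\theta=2\int_0^\lambda(1-\sigma-u)^+du\ \ge\ \lambda(2-\lambda-2\sigma).$$

This proves the lemma. ∎

Now take $n_i=\pi(i)$ and choose any $k_i\in\mathcal G_{\pi(i)}$. Under (1), $G(\boldsymbol\lambda)$ is the sum in (6), so $R_{\rm wlb}\le R^*$. If all weights equal one, the $i$th expectation in (6) is $\Pr(\xi_i=0)=x_{\pi(i)}^{i-1}$. Hence $R_{\rm lb}\le R_{\rm wlb}$. ∎

## Appendix C: Proof of Theorem 2

By Proposition 1 and Theorem 1, only the three upper bounds on $U$ remain. The statements on average rates then follow by taking expectations and infima over $\mathbf q$. We may assume $\mathcal D\ne\emptyset$.

### 1) The bound $U\le2R_{\rm wlb}$

Order the requested files by decreasing $b_n$, and index the weights by files. Then (1) and (8) give

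$$R_{\rm wlb}\ge2\sum_na_n\lambda_n-T(\boldsymbol\lambda),\qquad T(\boldsymbol\lambda)=\sum_na_n\lambda_n^2+\sum_{g\ne n}\lambda_g\lambda_n\min\{b_g,b_n\}.\tag{11}$$

Files with $a_n=0$ receive weight zero and are omitted below. Let $w_n(t)$ be the greedy solution of (4) for $\mathcal D_t$, with $w_n(t)=0$ for $t\ge a_n$. Put

$$y_n=\int_0^{a_n}w_n(t)\,dt,\qquad\mu_n=\frac{y_n}{a_n}.$$

We claim that

$$\sum_na_n\mu_n=U,\qquad T(\boldsymbol\mu)\le2U.\tag{12}$$

The equality follows from (5). For the inequality, we write the off-diagonal part of $T$ as a double integral. Its integrand is symmetric under the exchange $(g,s)\leftrightarrow(n,t)$, so

$$\begin{aligned}\sum_{g\ne n}\mu_g\mu_n\min\{b_g,b_n\}&=2\iint_{0\le s<t}\sum_{g\ne n}w_g(s)w_n(t)\min\Big\{\frac{q_g}{a_n},\frac{q_n}{a_g}\Big\}\,ds\,dt\\&\le2\iint_{0\le s<t}\sum_n\frac{w_n(t)}{a_n}\sum_gq_gw_g(s)\,ds\,dt\\&\le\sum_n\frac2{a_n}\int_0^{a_n}t\,w_n(t)\,dt.\end{aligned}$$

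The last step uses the knapsack constraint at height $s$.

Since $0\le w_n\le1$ and $w_n$ has integral $y_n$,

$$\int_0^{a_n}t\,w_n(t)\,dt\le\int_{a_n-y_n}^{a_n}t\,dt=a_ny_n-\frac{y_n^2}2 .$$

The off-diagonal part is thus at most $\sum_n(2y_n-y_n^2/a_n)$. The diagonal part equals $\sum_ny_n^2/a_n$. Adding the two proves (12).

Taking $\boldsymbol\lambda=\boldsymbol\mu/2$ in (11) now gives $R_{\rm wlb}\ge U-U/2=U/2$.

The exchange of integrals above is modeled on classical proofs of Hardy's inequality [19].

### 2) The bound $U\le eR_{\rm lb}$

Expression (2) is the value of a maximum-weight bipartite matching with nonnegative weights. By Egerváry's duality theorem [20, Ch. 17], there are $u_n,v_i\ge0$ such that

$$u_n+v_i\ge a_nx_n^{i-1}\quad(n\in\mathcal D,\ 1\le i\le m),\qquad\sum_nu_n+\sum_iv_i=R_{\rm lb}.\tag{13}$$

Let $\tilde a_n=a_n-eu_n$. Then $\tilde a_n\le v_1$. If $2\le i\le m$ and $q_n\le1/i$, then $x_n^{i-1}\ge(1-1/i)^{i-1}\ge1/e$, and hence $\tilde a_n\le ev_i$.

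Put $\mathcal B_t=\{n\in\mathcal D:\tilde a_n>t\}\subseteq\mathcal D_t$. We have

$$\psi(\mathcal D_t)\le\psi(\mathcal B_t)+|\mathcal D_t\setminus\mathcal B_t|,\qquad\int_0^\infty|\mathcal D_t\setminus\mathcal B_t|\,dt\le e\sum_nu_n.$$

Suppose that $\mathcal B_t\ne\emptyset$, and let $j=\lfloor\psi(\mathcal B_t)\rfloor$, so that $1\le j\le m$. By the constraint in (4), some $n\in\mathcal B_t$ has $q_n\le1/j$. It follows that $t<v_1$, and that $t<ev_i$ for $2\le i\le j$. Since $\psi(\mathcal B_t)<2+(j-1)$, we obtain

$$\psi(\mathcal B_t)\le2\cdot\mathbf 1\{t<v_1\}+\sum_{i=2}^m\mathbf 1\{t<ev_i\}.$$

This also holds when $\mathcal B_t=\emptyset$. Integration gives

$$U\le e\sum_nu_n+2v_1+e\sum_{i\ge2}v_i\le eR_{\rm lb}.$$

### 3) Equal file sizes

Let $F_n=F$, and let $w$ be the greedy solution of (4) for $\mathcal D$. Each $\mathcal D_t$ is an initial segment in the order of increasing $q_n$, so the restriction of $w$ to $\mathcal D_t$ is optimal there. Hence $U=F\sum_nw_nx_n$.

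Write $s=\sum_nw_n=j+\theta$, with $j\ge1$ an integer and $0\le\theta<1$. Set $c_i=\min\{1,(s-i+1)^+\}$ for $1\le i\le m$, so that $\sum_ic_i=s$. The matrix $(w_nc_i/s)$ has all row and column sums at most one.

Let $\bar x=\sum_nw_nx_n/s=U/(Fs)$. The knapsack constraint gives $\bar x\ge1-1/s$. By (13) and Jensen's inequality,

$$\begin{aligned}R_{\rm lb}&\ge F\sum_ic_i\sum_n\frac{w_n}{s}x_n^i\ \ge\ F\sum_ic_i\bar x^{\,i}\ \ge\ \frac Us\sum_ic_i\Big(1-\frac1s\Big)^{i-1}\\&=U\Big[1-\Big(1-\frac1s\Big)^j\Big(1-\frac\theta s\Big)\Big]\ \ge\ \Big(1-\frac1e\Big)U.\end{aligned}$$

This completes the proof. ∎

## Appendix D: Proof of Theorem 3

Fix a rational $\gamma\in(0,1)$, an integer $J\ge1$ and $\varepsilon\in(0,1)$. Put $\delta=\varepsilon/(2J)$. Let $\nu$ be a large integer such that $\nu\gamma^{-2\ell}$ is an integer for $\ell=1,\dots,J$.

The library has $J$ classes. Class $\ell$ contains $\nu\gamma^{-2\ell}$ files of size $\gamma^\ell$. The cache size is $M=\nu\delta J$.

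*An upper bound on $\bar R_{\rm lb}$.* We use caching fractions proportional to the file sizes, as in [11]: let $q_n=\delta\gamma^\ell$ in class $\ell$. This uses memory exactly $M$. For any demand, the $i$th term of (2) is at most $\phi(i-1)$, where

$$\phi(s)=\max_{\gamma^J\le z\le1}z\,e^{-\delta zs}.$$

The function $\phi$ is decreasing and is at most $\min\{1,1/(e\delta s)\}$. For $s\ge\gamma^{-J}/\delta$, it equals $\gamma^Je^{-\delta\gamma^Js}$. Splitting its integral at $1/\delta$ and $\gamma^{-J}/\delta$ gives

$$\bar R_{\rm lb}(M)\le1+\int_0^\infty\phi(s)\,ds\le\frac1\delta\Big(3+\frac Je\ln\frac1\gamma\Big).\tag{14}$$

*A lower bound on $\bar R_{\rm wlb}$.* Let $\mathbf q\in\mathcal Q$ be arbitrary. Let $\bar q_\ell$ be its average over class $\ell$, and put $r_\ell=\bar q_\ell+\varepsilon\delta\gamma^\ell$. The cache constraint gives

$$\sum_\ell\gamma^{-\ell}r_\ell\le(1+\varepsilon)\delta J\le\varepsilon.\tag{15}$$

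In particular, $\varepsilon\delta\gamma^\ell\le r_\ell\le\varepsilon\gamma^\ell$.

Call a file of class $\ell$ *good* if $q_n\le r_\ell$. By Markov's inequality, the fraction of good files in the class is at least $1-\bar q_\ell/r_\ell\ge\delta$. Each class therefore has at least $\nu\delta$ good files.

Consider a demand with $\mathcal D=\mathcal N$, and order the files by increasing class index. Define

$$\Lambda_0=0,\qquad\Lambda_\ell=(1-\varepsilon)\max_{j\le\ell}\frac1{r_j}.$$

Divide the weight $\Lambda_\ell-\Lambda_{\ell-1}$ equally among the good files of class $\ell$, and give the other files weight zero. Every weight is at most $\eta=1/(\nu\varepsilon\delta^2\gamma^J)$. Choose $\nu$ so large that $\eta<\varepsilon$ and $\eta/(\varepsilon-\eta)^2\le\varepsilon$. This choice does not depend on $\mathbf q$.

Suppose that the file in position $i$ belongs to class $\ell$ and has positive weight. Then $\Lambda_\ell=(1-\varepsilon)/r_\ell$, so

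$$\mathbb E\,\xi_i\le r_\ell\Lambda_\ell=1-\varepsilon,\qquad\operatorname{Var}\xi_i\le\eta\,\mathbb E\,\xi_i\le\eta.$$

By Chebyshev's inequality, $\xi_i\le1-\eta$ with probability at least $1-\varepsilon$. On this event, the minimum in (6) equals $\lambda_i$. Also $a_{\pi(i)}\ge(1-\varepsilon)\gamma^\ell$. Therefore

$$\begin{aligned}R_{\rm wlb}(\mathcal N;\mathbf q)&\ge(1-\varepsilon)^2\sum_\ell\gamma^\ell(\Lambda_\ell-\Lambda_{\ell-1})\\&\ge(1-\varepsilon)^3(1-\gamma)\sum_\ell\frac{\gamma^\ell}{r_\ell}\\&\ge\frac{(1-\varepsilon)^3(1-\gamma)J}{(1+\varepsilon)\delta}.\end{aligned}\tag{16}$$

The second line uses summation by parts and $\Lambda_\ell\ge(1-\varepsilon)/r_\ell$. The third uses the Cauchy–Schwarz inequality and (15).

Let all users be active and let the popularity be uniform. Choose $K$ so large that $\Pr(\mathcal D=\mathcal N)\ge1-\varepsilon$. Since (16) holds for every $\mathbf q\in\mathcal Q$, we have $\bar R_{\rm wlb}(M)>0$, and then $\bar R_{\rm lb}(M)>0$ by Theorem 2. Combining (14) and (16) gives

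$$\frac{\bar R_{\rm wlb}(M)}{\bar R_{\rm lb}(M)}\ge\frac{(1-\varepsilon)^4}{1+\varepsilon}\cdot\frac{(1-\gamma)J}{3+(J/e)\ln(1/\gamma)}.$$

The right side tends to $e$ if we let $J\to\infty$, then $\varepsilon\to0$, and then $\gamma\to1$. The matching upper bound on the supremum is in Theorem 2. ∎

## Appendix E: Proof of Proposition 2

Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the values of $a_n$ for the requested files with $q_n=q$. In each layer, let $\mathcal C$ consist of the files with $q_n=q$, and take $r=q$. Then (3) and (5) give

$$R_{\rm LED}\le\sum_{n\in\mathcal D:\,q_n=0}F_n+\sum_ia_{(i)}(1-q)^{i-1}.$$

The right side is the sum in (2) for an order that lists the files with $q_n=q$ first, by decreasing $a_n$. It is therefore at most $R_{\rm lb}$, and (7) gives equality. ∎

## Appendix F: Proof of Corollary 1

The first inequality holds because decentralized placements are uncoded. For the second, take any uncoded placement and define

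$$q_n=\frac1{F_n}\sum_{\mathcal S\subseteq\{1,\dots,K\}}f_{n,\mathcal S}\,\frac{|\mathcal S|}K .$$

Averaging the $K$ cache constraints shows that $\mathbf q\in\mathcal Q$. Define $a_n$, $b_n$, $T$ and $U$ from this $\mathbf q$, and put $\kappa=K/(K-1)$.

Fix $(\mathcal A,\mathbf d)$, and choose one user for each requested file, in order of decreasing $b_n$. Keep the placement fixed, and reassign the requests by a uniformly random permutation of all $K$ users.

The expected amount of file $n$ that a chosen user lacks is $a_n$. The expected amount that it lacks and a second chosen user stores is

$$\sum_{\mathcal S}f_{n,\mathcal S}\,\frac{|\mathcal S|(K-|\mathcal S|)}{K(K-1)}\le\kappa F_nq_n(1-q_n)=\kappa b_n,$$

by the concavity of $z(1-z)$.

We now average (8) over the permutation. Since $\kappa\ge1$, the expected optimal delivery rate is at least $2\sum_na_n\lambda_n-\kappa T(\boldsymbol\lambda)$. With $\boldsymbol\lambda=\boldsymbol\mu/(2\kappa)$ and (12), this is at least $U(\mathcal D;\mathbf q)/(2\kappa)$.

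The activity probabilities are equal, so the distribution of $(\mathcal A,\mathbf d)$ is invariant under permutations of the users. The average rate of the given placement is therefore at least

$$\frac{\mathbb E\,U(\mathcal D;\mathbf q)}{2\kappa}\ge\frac{\bar R_{\rm LED}(M)}{2\kappa}.$$

Taking the infimum over placements completes the proof. ∎
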